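# Minimax and polynomial-time rates in an indirect regression model: a gap under the hardness of learning with errors

Claude

*Autonomous unpublished manuscript*

**Abstract** In the indirect regression model of Chesneau and Fadili, each of $n$ noisy readings comes from one of $m$ functions, chosen with known probabilities. Their linear estimator of one function has risk $O(v_n)$, where $v_n=(z_n/n)^{2s/(2s+1)}$ and $z_n$ is a diagonal entry of the inverse Gram matrix of the probabilities. They left the optimality of $v_n$ open. We study it when all the functions lie in a ball of $B^s_{p,r}$ with $p\ge2$. Under Gaussian noise, $v_n$ is the minimax rate for the component with the largest $z_n$ whenever $z_n\le n^{4s/(6s+1)}$. Beyond this threshold, the answer can depend on computing time. We consider two random families of weights with polylogarithmically many components. Assuming the subexponential hardness of learning with errors, we prove that $v_n$ is, up to a constant, the best rate of polynomial-time estimators in both. Unrestricted estimators can be much faster. In the first family, most weights are normalized independent uniform variables. If the noise law is known, the risk $\exp(-c\ln n/(\ln\ln n)^2)$ is attainable there even when $v_n$ does not tend to zero. In the second family, each reading has at most three possible sources. For $s>1/2$, its minimax rate is $\min(v_n,n^{-2s/(6s+1)})$ up to logarithmic factors, whether the noise is Gaussian or unknown with bounded variance.

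**Keywords** indirect nonparametric regression · varying mixing weights · minimax rate · Besov balls · statistical-computational gap.

**Mathematics Subject Classification** 62G08, 62G20, 68Q17.

## 1 Introduction

The data are independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with

$$Y_i=f_{V_i}(X_i)+\xi_i. \tag{1}$$

The functions $f_1,\dots,f_m:[0,1]\to\mathbb R$ are unknown. The $X_i$ are uniform on $[0,1]$, and the $\xi_i$ are i.i.d., centered and of finite variance. The labels $V_i$ are hidden, but the weights $w_d(i)=\mathbb P(V_i=d)$ are known. All these variables are independent. The target is one function $f_\nu$.

Let $W=(w_d(i))$ be the $n\times m$ matrix of weights, assumed to have full column rank, and put

$$\Gamma_n=\frac1nW^TW,\qquad z_n=(\Gamma_n^{-1})_{\nu\nu},\qquad v_n=\Big(\frac{z_n}{n}\Big)^{2s/(2s+1)}.$$

Chesneau and Fadili [6] multiply the responses by the shortest dual vector of the $\nu$-th column of $W$, which cancels the other functions in the mean. For smoothness $s$, they obtain a linear wavelet estimator with risk $O(v_n)$, and an adaptive one which loses a logarithm. They have no lower bound, and adopt $v_n$ as a benchmark. We ask whether it can be beaten.

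**Example of application** In the sensor network described in [6], $f_d$ is the profile recorded by sensor $d$, and the central computer does not know which sensor sent a given reading. We keep this vocabulary. Suppose that most of the traffic uses fewer channels than there are sensors, each channel having its own weights. Then $\Gamma_n$ is ill-conditioned, and $v_n$ is typically governed by the few remaining readings. Our question is whether the bulk of the data is of any use.

The dual vector goes back to Maiboroda [15] and is the standard tool for mixtures with varying weights; see [14] for regression. For testing problems with nonparametric component densities, minimax rates are known to depend on the conditioning of $\Gamma_n$ [3]. Model (1) has more structure, since at each $x$ its components are translates of one law. Without covariates, such mixtures can be estimated from higher moments [11, 19], and rates with known weights are obtained in [12, 13]. With nonparametric curves, uniform consistency under a separation condition is proved in [1].

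Computational barriers are known for mixtures of sparse linear regressions [2, 5] and for Gaussian mixtures [9], in both cases with high-dimensional observations. The results closest in spirit to ours are those of Zhang, Wainwright and Jordan [20] and of Gupte, Vafa and Vaikuntanathan [10], where a conditioning constant limits efficient sparse linear regression. In (1), the covariate and the response are scalar, and the barrier will affect the exponent of a nonparametric rate.

**Contributions** We assume that all the $f_d$ lie in a ball of $B^s_{p,r}$ with $p\ge2$. Lower bounds are proved for Gaussian noise. Put $v_n^*=n^{-2s/(6s+1)}$.

- For every $W$, the minimax risk of the component with the largest $z_n$ is at least $c\min(v_n,v_n^*)$. So $v_n$ is optimal for this component when $z_n\le n^{4s/(6s+1)}$.
- We define a dense and a sparse random network, each with polylogarithmically many sensors. If learning with errors (LWE) is subexponentially hard, then $v_n$ is the optimal rate of polynomial-time estimators in both, up to a constant.
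- In the dense network with a known noise law, an unrestricted estimator has risk at most $\exp(-c\ln n/(\ln\ln n)^2)$. This holds even when $v_n\asymp1$.
- In the sparse network with $s>1/2$, the minimax rate is $\min(v_n,v_n^*)$ up to logarithmic factors. It is attained without knowing the noise law.

Only the second statement uses LWE. Together, the last three show that in these networks the benchmark of [6] is the computational limit, and that it can be far from the statistical one.

The reduction uses the lossy matrices of lattice cryptography [8, 16], which we combine with Assouad's hypercube. The upper bounds rest on two stability inequalities. The first recovers $k$ labelled atoms from $O(k/R)$ moments of $R$ random mixtures. The second controls three moving atoms, which may cross or merge, through a weak norm of their moments.

**Paper organization** Section 2 gives the assumptions and defines the networks. Section 3 collects the facts on Besov balls that we need. Section 4 constructs the estimators, Section 5 states the results, and Section 6 discusses their scope. All proofs are in Section 7.

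## 2 Model assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $\mathbb L^2([0,1])$. A vector is *ternary* if its entries belong to $\{-1,0,1\}$. The positive constants $c,C$ may change from line to line. They never depend on $n$, $m$ or $W$.

**Assumptions on the functions and the noise.** Fix $s,M,C_*,\sigma>0$, $p\ge2$ and $r\ge1$. Let $\mathcal F$ be the set of $f=(f_1,\dots,f_m)$ such that $f_d\in B^s_{p,r}(M)$ and $\|f_d\|_\infty\le C_*$ for every $d$. We assume that $\mathbb E\xi_1^2\le\sigma^2$. "Gaussian noise" means $\xi_1\sim\mathcal N(0,\sigma^2)$. The risk of an estimator is

$$\mathcal R(\widehat f)=\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f_\nu\|_2^2 .$$

**Assumptions on the weights.** Our first theorem holds for any $W$. The others concern two networks built from the same random matrix. Fix $\kappa\ge4$, take $n$ large, and set

$$k=\lceil(\ln n)^\kappa\rceil,\qquad R=\lfloor k/\ln^2k\rfloor .$$

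Let $q$ be the power of two in $[n,2n)$. Let $A$ be uniform on $\{1,\dots,q\}^{R\times k}$, and let $\nu$ be independent of $A$ and uniform on $\{1,\dots,k\}$. Both are known to the statistician, and $\mathcal R$ is computed conditionally on them.

Each network has at most $n/2$ *side readings*, whose weights form a deterministic matrix $W_0$. The other readings are shared as equally as possible among $G$ *groups*. All readings of group $g$ have the same weights $w^g$, and their number $n_g$ is at least $n/(4G)$.

**The dense network.** Here $m=k$, $G=R$ and $w^g_d=A_{gd}/\sum_{d'}A_{gd'}$. The side readings are arbitrary, subject to

$$W_0^TW_0\succeq N I,\qquad \operatorname{tr}(W_0^TW_0)\le LNk, \tag{2}$$

where $N\ge3$ may depend on $n$ and $L$ is a constant.

One example consists of $N$ *identified* readings of each sensor, that is, readings whose label is certain. Identified readings are not needed, however. Suppose that, for each $d$, there are $Nk$ readings which come from sensor $d$ with probability $k^{-1/2}$ and from a uniformly chosen sensor otherwise. Then (2) holds with $L=2$.

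**The sparse network.** Each group is a *list* of at most three sensors, and $w^g$ is uniform on this list. The lists reproduce binary addition.

Start with the *primary* sensors $1,\dots,k$, a reference sensor $o$, and the list $\{o\}$. An *adder* takes two existing sensors $a,b$, possibly equal. It creates seven sensors $d_1,\dots,d_7$ and the six lists

$$\{a,d_1\},\ \{b,d_2\},\ \{d_1,d_3,d_7\},\ \{d_2,d_4,d_7\},\ \{d_3,d_4,d_5\},\ \{d_5,d_6\}. \tag{3}$$

We call $d_6$ its *sum* and $d_7$ its *carry*.

Let $B$ be the least integer with $2^B>kq$. For each row $A_g$ of $A$, build columns $i=0,\dots,B-1$ as follows.

- Column $i$ starts with $k$ entries. The $d$-th is sensor $d$ if the binary digit of weight $2^i$ in $A_{gd}$ is $1$, and is $o$ otherwise.
- If $i\ge1$, the carries created in column $i-1$ are appended.
- A chain of adders is applied. The first takes the first two entries, and each later one takes the previous sum and the next entry. The last sum is the *output* of the column.

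Each output, and each carry created in column $B-1$, also forms a list on its own. The numbers $m$ and $G$ do not depend on $A$, and they are at most $CRkB^2\le Ck^3$.

The side readings are $N$ identified readings of each primary sensor and one of each other sensor, where $mk^2\le N\le n/(4k)$. The trace bound in (2) then holds with $L=2$.

In both networks, $W$ has full column rank and $z_n\le n/N$. For each $\gamma>0$, we also have $z_n\ge c_\gamma n/N$ with probability at least $1-\gamma$ (Proposition 2). Thus $v_n$ is of order $N^{-2s/(2s+1)}$.

**Computational assumption.** An estimator is *efficient* if it is computed by randomized Boolean circuits of size $n^{O(1)}$. The circuit reads $A$, $\nu$, and finitely many binary digits of the data and of a point $x$, and it returns $\widehat f(x)$. It may depend arbitrarily on $W_0$ and on the parameters above. This covers all polynomial-time algorithms which receive the weights and the data in binary.

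Let $\mathsf S$, $\mathsf x$ and $\mathsf y$ be uniform on $\mathbb Z_q^{\ell\times k}$, $\mathbb Z_q^{1\times\ell}$ and $\mathbb Z_q^{1\times k}$. Let $\mathsf e$ be a row of $k$ variables $\mathcal N(0,\ell)$, each rounded to the nearest integer. All these variables are independent.

**(LWE)** *There is $\delta\in(0,1)$ with the following property. For all large $\ell$, all $k\le2^{\ell^\delta}$ and all powers of two $q\le2^{\ell^\delta}$, no circuit of size at most $2^{\ell^\delta}$ distinguishes $(\mathsf S,\mathsf x\mathsf S+\mathsf e \bmod q)$ from $(\mathsf S,\mathsf y)$ with advantage greater than $2^{-\ell^\delta}$.*

This is the usual subexponential form of the assumption of Regev [17]. See [4, 17] for its relation to worst-case lattice problems.

## 3 Wavelets and Besov balls

**Wavelet basis.** We use a Daubechies basis on $[0,1]$ of regularity greater than $s$. As in [6], the ball $B^s_{p,r}(M)$ is defined by a bound on the scaling coefficients and on the $\ell^r$ norm of the sequence $2^{j(s+1/2-1/p)}(\sum_i|\beta_{j,i}|^p)^{1/p}$, where the $\beta_{j,i}$ are the wavelet coefficients.

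There is $j_*$ such that each level $j\ge j_*$ contains $K\ge c2^j$ wavelets $\psi_1,\dots,\psi_K$ with disjoint supports. They satisfy $\|\psi_J\|_\infty\le C2^{j/2}$. Put $b_J=\eta2^{-j(s+1/2)}\psi_J$. Then

$$\int b_J^2=\eta^22^{-j(2s+1)},\qquad \int b_J^6\le C\eta^62^{-j(6s+1)}. \tag{4}$$

We always take $\eta\in(0,1)$ so small that every combination of the $b_J$ with coefficients in $[-1,1]$ lies in $B^s_{p,r}(M)$ and is bounded by $\min(C_*,\sigma)$.

**Besov balls.** Let $\mathcal D_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. Let $P_j$ be the orthogonal projection on the functions which are constant on these intervals. Put $s_0=\min(s,3/4)$. Since $B^s_{p,r}\subset B^s_{2,\infty}$, every $h\in B^s_{p,r}(M)$ satisfies

$$\|h-P_jh\|_2\le C2^{-js_0}. \tag{5}$$

This bound passes to Lipschitz functions $\Phi$ of one or several such $h$, because $\|\Phi(h)-P_j\Phi(h)\|_2\le\|\Phi(h)-\Phi(P_jh)\|_2$.

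Let $\omega_I(h)$ be the uniform distance on $I$ from $h$ to the polynomials of degree at most $\lfloor s\rfloor$. If $s>1/2$, then $h$ is continuous and

$$2^{-j}\sum_{I\in\mathcal D_j}\omega_I(h)^2\le C2^{-2js}. \tag{6}$$

Indeed, the projections $S_i$ on piecewise polynomials of this degree over $\mathcal D_i$ satisfy $\|h-S_ih\|_2\le C2^{-is}$ [7, Chapter 12]. Moreover, $\omega_I(h)\le C\sum_{i\ge j}2^{i/2}\|S_{i+1}h-S_ih\|_{\mathbb L^2(I)}$. Minkowski's inequality gives (6).

## 4 Estimators

**Linear estimator.** Let $a_\nu$ be the $\nu$-th column of $W\Gamma_n^{-1}$. The estimator $\widehat f^L$ of [6] is the wavelet projection estimator with scaling coefficients $n^{-1}\sum_ia_\nu(i)Y_i\phi_{j,\cdot}(X_i)$, where $2^j\asymp(n/z_n)^{1/(2s+1)}$. If $z_n<n/e$, Theorem 1 of [6] gives

$$\mathcal R(\widehat f^L)\le Cv_n, \tag{7}$$

and its proof shows that $C$ does not depend on $m$ or $W$. This estimator is efficient in both networks. It requires one matrix inversion and some sums, and $O(\ln n)$ digits of precision suffice because $W^TW\succeq I$.

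**Moment estimators.** Given an integer $D\ge1$, let $t=1/(D\max(\sigma,C_*))$. The characteristic function $\varphi$ of $\xi_1$ satisfies $\operatorname{Re}\varphi(at)\ge1/2$ for $|a|\le D$. For $1\le l\le D$, write $\sin^l y=\sum_{|a|\le l}c_{l,a}e^{\mathrm iay}$, where $\sum_a|c_{l,a}|=1$, and put

$$H_l(y)=\operatorname{Re}\sum_{|a|\le l}c_{l,a}\frac{e^{\mathrm iaty}}{\varphi(at)} .$$

Then $|H_l|\le2$ and $\mathbb EH_l(y+\xi_1)=\sin^l(ty)$. The moment functions of group $g$ and their histogram estimators are

$$\mu_{g,l}[f](x)=\sum_dw^g_d\sin^l(tf_d(x)),\qquad 
\widehat\mu^{\,j}_{g,l}(x)=\frac{2^j}{n_g}\sum_{i\in g}H_l(Y_i)\mathbf 1_{\{X_i\in I\}}, \tag{8}$$

where $x\in I\in\mathcal D_j$. For every $j\ge0$, a variance computation gives

$$\mathbb E\|\widehat\mu^{\,j}_{g,l}-P_j\mu_{g,l}[f]\|_2^2\le 4\cdot2^j/n_g. \tag{9}$$

**Estimator for the dense network.** Here the noise law is known. Take

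$$D=2\lceil8k/R\rceil,\qquad 2^j\asymp\sqrt n,\qquad \rho=n^{-\min(s,1/2)/8},\qquad \Theta=(\rho^3\mathbb Z\cap[-1,1])^k .$$

For each $x$, let $\widehat\theta(x)$ minimize $\max_{g,l}|\widehat\mu^{\,j}_{g,l}(x)-\sum_dw^g_d\theta_d^l|$ over $\theta\in\Theta$. Define $\widehat f^D(x)$ as $t^{-1}\arcsin\widehat\theta_\nu(x)$, truncated to $[-C_*,C_*]$.

**Estimator for the sparse network.** Here $s>1/2$, $D=3$, and the noise law is unknown.

We first estimate $\varphi$ from the $n_o$ readings of the list $\{o\}$, split into two halves. From the first half, compute a histogram $\check f$ as in (8), with $Y_i$ in place of $H_l(Y_i)$ and with a number of bins of order $\sqrt{n_o}$. Average $e^{\mathrm i\lambda(Y_i-\check f(X_i))}$ over the second half, and let $\widehat\varphi(\lambda)$ be the projection of this average on $\{z:\operatorname{Re}z\ge1/2,\ |z|\le1\}$.

Now compute the histograms (8) with $\widehat\varphi$ in place of $\varphi$. Take $2^j\asymp n^{1/(6s+1)}$, and let $\widetilde f$ be a measurable minimizer over $h\in\mathcal F$ of

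$$\Lambda(h)=\sum_{g=1}^G\sum_{l=1}^3\sum_{i\ge0}2^{-is_0}\big\|\widehat\mu^{\,j+i}_{g,l}-P_{j+i}\mu_{g,l}[h]\big\|_2 . \tag{10}$$

The series converges because $s_0>1/2$. A minimizer exists because $\Lambda$ is continuous and $\mathcal F$ is compact in $\mathbb L^2$. We set $\widehat f^S=\widetilde f_\nu$.

Neither $\widehat f^D$ nor $\widehat f^S$ uses the side readings.

## 5 Results

**Theorem 1 (Arbitrary weights)** *Consider (1) with Gaussian noise and any $W$ of full column rank. Let $\nu$ maximize $(\Gamma_n^{-1})_{\nu\nu}$. Then every estimator satisfies*

$$\mathcal R(\widehat f)\ge c\min(v_n,v_n^*).$$

*In particular, $v_n$ is the minimax rate for this component when $z_n\le n^{4s/(6s+1)}$.*

The proof compares a configuration of curves with its mirror image. Their even moments agree, so only the mean and terms of third or higher order separate them. The same cubic term drives the parametric rate in [12].

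The next theorem is our main result. For efficient estimators in the two networks, the lower bound $v_n$ persists past the threshold of Theorem 1.

**Theorem 2 (Optimal rate of efficient estimators)** *Assume (LWE), and let $\kappa\ge4/\delta$. Consider the dense or the sparse network with Gaussian noise. For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that every efficient estimator satisfies, for all large $n$,*

$$\mathcal R(\widehat f)\ge c_\gamma N^{-2s/(2s+1)}\ge c_\gamma v_n$$

*with probability at least $1-\gamma$ over $(A,\nu)$.*

By (7), this is sharp up to the constant. The side readings alone already give the rate $N^{-2s/(2s+1)}$. So an efficient estimator gains at most a constant factor from the groups, although they may contain almost all the data. The last two theorems, which do not use (LWE), show how informative the groups are.

**Theorem 3 (Convergence rate of $\widehat f^D$)** *Consider the dense network with a known noise law. With probability tending to one over $A$, for every $\nu$,*

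$$\mathcal R(\widehat f^D)\le\exp\Big(-\frac{c\ln n}{(\ln\ln n)^2}\Big).$$

For example, take $N=3$ under the assumptions of Theorem 2. Then no efficient estimator is uniformly consistent, while the minimax risk decreases faster than every power of $1/\ln n$.

**Theorem 4 (Minimax rate in the sparse network)** *Consider the sparse network with $s>1/2$. With probability tending to one over $(A,\nu)$, the following hold.*

*(i) Uniformly over centered noise laws of variance at most $\sigma^2$,*

$$\mathcal R(\widehat f^S)\le(\ln n)^C\,v_n^* .$$

*The same bound holds if the target is any other of the $m$ sensors.*

*(ii) With Gaussian noise, every estimator satisfies $\mathcal R(\widehat f)\ge(\ln n)^{-C}\min(v_n,v_n^*)$.*

Together with (7), this identifies the minimax rate as $\min(v_n,v_n^*)$, up to logarithmic factors. Under the assumptions of Theorem 2, the statistical and computational exponents therefore separate at $z_n=n^{4s/(6s+1)}$. For $s=1$ and $N\asymp n^{1/10}$, the best efficient rate is $n^{-1/15}$, whereas the minimax rate is $n^{-2/7}$ up to logarithms.

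*Remark 1* The exponent $4s/(6s+1)$ in Theorem 1 cannot be increased when $s>1/2$. To see this, give $N$ identified readings to every sensor of the sparse network. Theorem 4(i) is unchanged, and the vector constructed in Proposition 2 shows that the largest $z_n$ is $n/N$ up to logarithmic factors.

## 6 Conclusion and perspectives

For the worst-conditioned component, the benchmark of [6] is the minimax rate as long as $z_n\le n^{4s/(6s+1)}$. For larger $z_n$ it can be polynomially slower than the minimax rate. In the two networks studied here, it remains the optimal polynomial-time rate under (LWE).

Several questions remain.

- Theorem 2 counts the time spent on processing the weights, and it needs a growing number of sensors. It does not say that $v_n$ is the best efficient rate for every $W$. It would be useful to describe the weights for which an efficient improvement exists.
- Theorem 3 is only an upper bound, and it assumes a known noise law. The exact minimax rate of the dense network is open.
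- The estimators $\widehat f^D$ and $\widehat f^S$ depend on $s$, and they use the smoothness of all the curves, whereas (7) uses only that of $f_\nu$. We have not studied adaptation or unequal smoothness.

## 7 Proofs

### 7.1 Auxiliary results

In the sparse network, call a vector indexed by the sensors *balanced* if it sums to zero on every list.

**Proposition 1** *The sparse network has the following properties.*

*(a) Every $u\in\{0,1\}^k$ extends to a vector of $\{0,1\}^m$ whose sums over the lists depend on $u$ only through the integer vector $Au$. The extension is computable in polynomial time from $(A,u)$.*

*(b) With probability tending to one over $A$, the only balanced ternary vector is $0$.*

*(c) Every $\zeta\in[-1,1]^k$ with $A\zeta=0$ extends to a balanced vector with entries bounded by $3k$.*

**Proof of Proposition 1.** A vector $\zeta$ sums to zero on the six lists (3) if and only if

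$$\zeta_{d_1}=-\zeta_a,\quad \zeta_{d_2}=-\zeta_b,\quad \zeta_{d_3}=\zeta_a-\zeta_{d_7},\quad \zeta_{d_4}=\zeta_b-\zeta_{d_7},\quad \zeta_{d_5}=-\zeta_{d_6}$$

and

$$\zeta_a+\zeta_b=\zeta_{d_6}+2\zeta_{d_7}. \tag{11}$$

Consider any vector which has $\zeta_o=0$ and satisfies (11) at every adder. Fix a row $g$ of $A$. In column $i$, let $E_i$ be the total value of the first $k$ entries, $O_i$ the value of the output, and $T_i$ the total value of the carries created. Put $T_{-1}=0$. Summing (11) along the chain gives $E_i+T_{i-1}=O_i+2T_i$. Hence

$$\sum_{d\le k}A_{gd}\zeta_d=\sum_{i<B}2^iO_i+2^BT_{B-1}. \tag{12}$$

(a) Put $u_o=0$. At each adder, give $d_1,\dots,d_7$ the values

$$1-u_a,\quad 1-u_b,\quad u_a(1-u_b),\quad u_b(1-u_a),\quad 1-(u_a\oplus u_b),\quad u_a\oplus u_b,\quad u_au_b,$$

where $\oplus$ is addition modulo $2$. Each list in (3) then sums to $1$, and (11) holds. Since $(Au)_g<2^B$, identity (12) shows that the carries of the last column vanish and that the outputs are the binary digits of $(Au)_g$.

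(b) A fixed nonzero ternary vector lies in $\ker A$ with probability at most $q^{-R}$, and $3^kq^{-R}\to0$. Suppose that $\ker A$ contains no such vector. By (12), a balanced ternary vector vanishes on the primary sensors. It also vanishes on $o$. If it vanishes on the inputs of an adder, then $\zeta_{d_6}=-2\zeta_{d_7}$. This forces $\zeta_{d_7}=0$, so it vanishes on all seven new sensors. Induction gives $\zeta=0$.

(c) Put $\zeta_o=0$. The value of each carry can be chosen freely, and it determines the other six values at its adder. Set all carries to zero except the last one in each column, which receives $T_i=(E_i+T_{i-1})/2$. Then all outputs vanish, and $T_{B-1}=0$ by (12). Moreover $|T_i|\le k$, all partial sums are bounded by $2k$, and all values are bounded by $3k$. □

**Proposition 2** *In both networks, $z_n\le n/N$. For each $\gamma>0$ and all large $n$, we have $z_n\ge c_\gamma n/N$ with probability at least $1-\gamma$. In the sparse network, with probability tending to one, there is $\zeta\in[-3k,3k]^m$ such that $\zeta_\nu\ge1/2$ and $|W\zeta|^2\le10N$.*

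**Proof of Proposition 2.** We have $z_n/n=\max_{\zeta\ne0}\zeta_\nu^2/|W\zeta|^2$. The upper bound follows from $|W_0\zeta|^2\ge N\zeta_\nu^2$.

Let $\Pi$ be the orthogonal projection on $\ker A\subset\mathbb R^k$, and let $\zeta$ be its $\nu$-th column. Then $|\zeta|\le1$, and the average of $1-\zeta_\nu$ over $\nu$ is at most $R/k$. So $\zeta_\nu\ge1/2$ with probability at least $1-2R/k$.

In the dense network, $|W\zeta|^2=|W_0\zeta|^2$. Its average over $\nu$ is $\operatorname{tr}(\Pi W_0^TW_0)/k\le LN$, and Markov's inequality applies. In the sparse network, extend $\zeta$ by Proposition 1(c). Then $|W\zeta|^2\le N+9mk^2\le10N$. □

**Proposition 3** *With Gaussian noise, for every $W$, every $\zeta\in[-1,1]^m$ and every estimator,*

$$\mathcal R(\widehat f)\ge c\,\zeta_\nu^2\min\big(|W\zeta|^{-4s/(2s+1)},\,v_n^*\big).$$

**Proof of Proposition 3.** Let $j\ge j_*$ be the least integer such that $2^{j(2s+1)}\ge|W\zeta|^2$ and $2^{j(6s+1)}\ge n$. For $\epsilon\in\{-1,1\}^K$, put $f_d=\zeta_d\sum_J\epsilon_Jb_J$.

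Changing one sign $\epsilon_J$ affects only the readings with $X_i$ in the support of $b_J$. Given such an $X_i$, put $b=b_J(X_i)/\sigma\in[-1,1]$. With respect to the standard normal law, the two densities of $Y_i/\sigma$ are

$$p_\pm(y)=\sum_dw_d(i)\exp(\pm\zeta_dby-\zeta_d^2b^2/2).$$

They are at least $e^{-|y|-1/2}$, and

$$p_+(y)-p_-(y)=2\sum_dw_d(i)e^{-\zeta_d^2b^2/2}\sinh(\zeta_dby)=2by(W\zeta)_i+O(|b|^3e^{2|y|}).$$

Their $\chi^2$ divergence is therefore at most $C(b^2(W\zeta)_i^2+b^6)$. By (4), the Kullback–Leibler divergence between the two laws of the sample is at most

$$C\big(|W\zeta|^22^{-j(2s+1)}+n2^{-j(6s+1)}\big)\le C.$$

By Assouad's lemma [18, Theorem 2.12], every estimator of $\epsilon$ then makes at least $cK$ errors in expectation for some $\epsilon$. Apply this to the signs of $\zeta_\nu\int\widehat fb_J$. Each error contributes at least $\zeta_\nu^2\|b_J\|_2^2$ to the loss, so $\mathcal R(\widehat f)\ge c\zeta_\nu^22^{-2js}$. □

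The next proposition is the key to Theorem 3. For $\theta,\theta'\in\Theta$, let $\mathsf M(\theta,\theta')$ be the $k\times D$ matrix with entries $\theta_d^l-\theta_d'^{\,l}$.

**Proposition 4** *Let $D=2\lceil8k/R\rceil$ and $\rho\le1/100$. Let $U$ be an $R\times k$ matrix with independent entries, uniform on $(0,1)$, and with rows $U_g$. With probability at least $1-2^{1-k}$, all $\theta,\theta'\in\Theta$ such that*

$$\max_g|U_g\mathsf M(\theta,\theta')|\le\rho^2 \tag{13}$$

*satisfy $\max_d|\theta_d-\theta'_d|\le Ck^2\rho^{1/D}$.*

As in the moment comparison of Wu and Yang [19], we interpolate a step function.

**Lemma 1** *Let $0<\beta\le1$, and let $T\subset[-1,1]$ have at most $D$ points, all at distance at least $\beta$ from $\tau$. There is a polynomial $Q_T$ of degree less than $D$ which equals $\mathbf 1_{\{y>\tau\}}$ on $T$ and whose coefficients have $\ell^1$ norm at most $(2/\beta)^D$.*

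**Proof of Lemma 1.** If $T$ is empty or lies on one side of $\tau$, take the constant $0$ or $1$. Otherwise choose $a>\tau>b$ in $T$, and use Neville's recursion

$$Q_T(y)=\frac{(y-b)Q_{T\setminus\{b\}}(y)-(y-a)Q_{T\setminus\{a\}}(y)}{a-b}.$$

Each step raises the degree by at most one, and multiplies the bound on the norm by at most $4/(2\beta)$. □

**Proof of Proposition 4.** For each pair $(\theta,\theta')$, select rows of $\mathsf M=\mathsf M(\theta,\theta')$ one after another, each at distance greater than $\rho$ from the span of the earlier ones. Stop when $D/2$ rows have been selected or no further choice is possible. Let $S$ be the set of selected indices.

*Pairs with $|S|=D/2$.* Given $(U_{gd})_{d\notin S}$, the vector $U_g\mathsf M$ is uniform on a parallelepiped of dimension $D/2$ and volume at least $\rho^{D/2}$. The ball of radius $\rho^2$ meets this parallelepiped in a set of volume at most $(2\rho^2)^{D/2}$. So (13) has probability at most $(2\rho)^{RD/2}\le(2\rho)^{8k}$. There are at most $(3\rho^{-3})^{2k}$ pairs. Outside an event of probability $(2304\rho^2)^k\le2^{-k}$, no pair with $|S|=D/2$ satisfies (13).

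*Ternary vectors.* Put $\Delta=6^{-k/R}/2$. For a nonzero ternary $\zeta$, each $U_g\zeta$ has a density bounded by $1$. Outside an event of probability $3^k(2\Delta)^R=2^{-k}$, we therefore have

$$\max_g|U_g\zeta|>\Delta\quad\text{for every nonzero ternary }\zeta. \tag{14}$$

*Pairs with $|S|<D/2$.* Assume (13) and (14), and suppose that $\varepsilon=\max_d|\theta_d-\theta'_d|>0$. Between two coordinates $\theta_d,\theta'_d$ which realize this maximum, there is a point $\tau$ at distance at least $\varepsilon/(4k)$ from all $2k$ coordinates. The ternary vector

$$\zeta_d=\mathbf 1_{\{\theta_d>\tau\}}-\mathbf 1_{\{\theta'_d>\tau\}}$$

is nonzero. Put $\Omega=(8k/\varepsilon)^D$.

Apply Lemma 1 to $\{\theta_a,\theta'_a:a\in S\}$, and let $\pi\in\mathbb R^D$ be the vector of nonconstant coefficients of the resulting polynomial. For each $d$, define $\pi^d$ in the same way from $S\cup\{d\}$. Then $|\pi|,|\pi^d|\le\Omega$, and the rows of $\mathsf M$ satisfy

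$$\mathsf M_d\pi^d=\zeta_d,\qquad \mathsf M_a(\pi-\pi^d)=0\quad(a\in S).$$

Since the selection stopped early, $\mathsf M_d$ is within $\rho$ of the span of the selected rows. Hence, for every $d$,

$$|\mathsf M_d\pi-\zeta_d|=|\mathsf M_d(\pi-\pi^d)|\le2\Omega\rho .$$

It follows from (13) and (14) that $\Delta\le\Omega\rho^2+2k\Omega\rho\le3k\Omega\rho$. Since $k/(RD)\le1/16$, this gives

$$\varepsilon\le8k\big(6k\,6^{k/R}\rho\big)^{1/D}\le Ck^2\rho^{1/D}. \qquad\square$$

The last proposition is the key to Theorem 4. For constant functions, it reduces to the known moment comparison for uniform measures on three points, which also rests on Newton's identities [13]. For $f,\widetilde f\in\mathcal F$ and a list $g$, put

$$\mathcal W_g(x)=\int_{\mathbb R}\Big|\sum_{d\in g}\big(\mathbf 1_{\{f_d(x)>y\}}-\mathbf 1_{\{\widetilde f_d(x)>y\}}\big)\Big|\,dy,$$

$$\Lambda_g=\sum_{l=1}^3\sum_{i\ge0}2^{-is_0}\big\|P_{j+i}(\mu_{g,l}[f]-\mu_{g,l}[\widetilde f])\big\|_2 .$$

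**Proposition 5** *Let $s>1/2$ and $D=3$. For every $j\ge0$,*

$$\|\mathcal W_g\|_2^2\le C\big(2^{-2js}+\Lambda_g^{2/3}\big).$$

**Proof of Proposition 5.** Let $h_1,h_2,h_3$ be the functions $f_d$ with $d\in g$, and let $h_4,h_5,h_6$ be the corresponding $\widetilde f_d$. If the list is shorter, complete both triples with zero functions. Then $\mathcal W_g(x)$ is the minimum of $\sum_{a\le3}|h_a(x)-h_{\pi(a)}(x)|$ over the matchings $\pi$ of the two triples. Put

$$F_a=\sin(th_a),\qquad \Psi_l=F_1^l+F_2^l+F_3^l-F_4^l-F_5^l-F_6^l .$$

The function $\Psi_l$ is $\mu_{g,l}[f]-\mu_{g,l}[\widetilde f]$ multiplied by the length of the list.

*Step 1: a representative point.* Fix $I\in\mathcal D_j$ and put $\omega_I=\max_a\omega_I(h_a)$. Choose polynomials $Q_a$ of degree at most $\lfloor s\rfloor$ with $|h_a-Q_a|\le\omega_I$ on $I$.

Take $15\lfloor s\rfloor+1$ equally spaced points inside $I$. By Lagrange interpolation, if $c$ is small enough, a polynomial $Q$ of this degree satisfies $|Q|<c\sup_I|Q|$ at no more than $\lfloor s\rfloor$ of them. There are $15$ differences $Q_a-Q_b$, up to sign. So one of the points, say $x_I$, satisfies

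$$|(Q_a-Q_b)(x_I)|\ge c\sup_I|Q_a-Q_b|\quad\text{for all }a,b. \tag{15}$$

Put $\lambda_I=\mathcal W_g(x_I)$. Using throughout $I$ the matching which is optimal at $x_I$, we obtain

$$\sup_I\mathcal W_g\le C(\lambda_I+\omega_I). \tag{16}$$

Call $I$ *active* if $\lambda_I>180\,\omega_I$.

*Step 2: a gap which persists.* Let $I$ be active. The six values $h_a(x_I)$ leave at most five bounded gaps, and the integrand defining $\mathcal W_g$ is at most $3$. So there is a gap of length at least $\lambda_I/15$ above which the two triples have different numbers of members. Call an index *upper* or *lower* according to its side of this gap.

Let $a$ be upper and $b$ be lower. By (15) and Markov's inequality for derivatives of polynomials, $Q_a-Q_b$ stays above half its value at $x_I$ on the interval $I'\in\mathcal D_{j+i_0}$ containing $x_I$. Here $i_0$ depends only on $s$. On $I'$ we thus have

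$$h_a-h_b\ge\lambda_I/30-3\omega_I\ge\lambda_I/60 .$$

Consequently $F_a-F_b\ge2\beta$ on $I'$, where $\beta=t\lambda_I/240\le1$.

*Step 3: a combination of moments with constant sign.* At each point of $I'$, put

$$\mathsf p(y)=\prod_{a\le3}(y-F_a),\qquad \widetilde{\mathsf p}(y)=\prod_{a>3}(y-F_a).$$

Suppose first that the numbers of upper indices in the two triples differ by $1$ or $3$. Let $y$ be the midpoint of the smallest upper $F_a$ and the largest lower $F_b$. Then $\mathsf p(y)$ and $\widetilde{\mathsf p}(y)$ have opposite signs, which are constant on $I'$. Both have modulus at least $\beta^3$.

Otherwise the numbers differ by $2$. Then one triple, say the first, lies entirely on one side of the gap. Two members of the other, say $F_4$ and $F_5$, lie on the opposite side. At $y=(F_4+F_5)/2$,

$$\mathsf p'(y)=\sum_{a<b\le3}(y-F_a)(y-F_b)\ge\beta^3,\qquad \widetilde{\mathsf p}'(y)=-(F_4-F_5)^2/4\le0 .$$

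By Newton's identities, each coefficient of $\mathsf p-\widetilde{\mathsf p}$ is a combination of $\Psi_1,\Psi_2,\Psi_3$ whose coefficients are polynomials in $F_1,\dots,F_6$. In both cases we conclude that

$$\sum_{l=1}^3T_l\Psi_l\ge c\lambda_I^3\quad\text{on }I', \tag{17}$$

where $T_l=\Phi_{I,l}(F_1,\dots,F_6)$ and $\Phi_{I,l}$ belongs to a fixed finite family of Lipschitz functions on $[-1,1]^6$.

*Step 4: summation.* Set $T_l=0$ outside the union of the intervals $I'$. Then $\|T_l\|_\infty\le C$, and

$$\|T_l-P_{j+i}T_l\|_2\le C2^{-is_0}\qquad(i\ge0).$$

For $i<i_0$, this follows from boundedness. For $i\ge i_0$, it follows from (5), applied as in Section 3, because each $I'$ is a union of intervals of $\mathcal D_{j+i}$. Now

$$\int T_l\Psi_l=\int P_jT_l\cdot P_j\Psi_l+\sum_{i\ge1}\int(P_{j+i}-P_{j+i-1})T_l\cdot P_{j+i}\Psi_l\le C\Lambda_g .$$

Integrating (17) gives $2^{-j}\sum_{I\text{ active}}\lambda_I^3\le C\Lambda_g$. By Hölder's inequality, $2^{-j}\sum_{I\text{ active}}\lambda_I^2\le C\Lambda_g^{2/3}$. The other intervals have $\lambda_I\le180\,\omega_I$. The proposition now follows from (16) and (6). □

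### 7.2 Proofs of the main results

**Proof of Theorem 1.** Let $\zeta$ be the $\nu$-th column of $\Gamma_n^{-1}/z_n$. Then $\zeta_\nu=1$ and $|W\zeta|^2=n/z_n$. Since $\Gamma_n^{-1}$ is positive definite with largest diagonal entry $z_n$, we have $\zeta\in[-1,1]^m$. Proposition 3 gives the lower bound. The condition $z_n\le n^{4s/(6s+1)}$ is equivalent to $v_n\le v_n^*$, and (7) then gives the matching upper bound. □

**Proof of Theorem 2.** The plan is to turn an estimator into a predictor of one bit. We show that prediction is impossible for a special class of matrices, and that no small circuit distinguishes these matrices from uniform ones.

*Step 1: from estimation to prediction.* Let $j\ge j_*$ be the least integer with $2^{j(2s+1)}\ge N$. By (4),

$$\|b_J\|_2^2\le\eta^2/N,\qquad K\|b_J\|_2^2\ge c\eta^2N^{-2s/(2s+1)} .$$

Given any $(A,\nu)$, perform the following experiment. Draw $u^1,\dots,u^K$ independently and uniformly in $\{0,1\}^k$. In the sparse network, extend them by Proposition 1(a). Generate the data from

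$$f_d=\sum_{J=1}^K(2u^J_d-1)b_J,\qquad d=1,\dots,m.$$

Independently, draw $J$ uniformly and then $x$ with density $\psi_J^2$. Let $\epsilon=2u^J_\nu-1$, and let $\widehat\epsilon$ be the sign of $\widehat f(x)b_J(x)$, with $\operatorname{sign}0=1$. Put

$$\alpha(A,\nu)=\mathbb E(\widehat\epsilon\,\epsilon\mid A,\nu).$$

If $\widehat\epsilon\ne\epsilon$, then $|\widehat f(x)-f_\nu(x)|\ge|b_J(x)|$. The supports of the $b_J$ are disjoint, so

$$\mathcal R(\widehat f)\ge K\|b_1\|_2^2\,\frac{1-\alpha(A,\nu)}2\ge c\eta^2N^{-2s/(2s+1)}\big(1-\alpha(A,\nu)\big). \tag{18}$$

It remains to show that $\alpha(A,\nu)\le1/2$ with probability at least $1-\gamma$.

*Step 2: lossy matrices.* Let $\ell=\lceil\sqrt k\rceil$. As in [8], let

$$A^*=\mathsf X\mathsf S+\mathsf E \pmod q,$$

with entries represented in $\{1,\dots,q\}$. Here $\mathsf S$ is as in (LWE), and the $R$ rows of $\mathsf X$ and $\mathsf E$ are independent copies of $\mathsf x$ and $\mathsf e$.

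With probability tending to one, all entries of $\mathsf E$ are bounded by $\ell$. For $u\in\{0,1\}^k$, the integer vector $A^*u$ is determined by $\mathsf Su \bmod q$, by $\mathsf Eu$ and by $\lfloor A^*u/q\rfloor$. On this event, the number of its possible values is therefore at most

$$q^\ell(2k\ell+1)^R(k+1)^R=e^{o(k)}. \tag{19}$$

We used $\ell\ln q=O(k^{3/4})$ and $R\ln k\le k/\ln k$.

*Step 3: prediction fails for lossy matrices.* Fix a matrix $A^*$ satisfying (19), and perform the experiment with it. In the mutual informations below, we condition on $J$, on $x$, on all the $X_i$, on the $u^{J'}$ with $J'\ne J$, and on the random bits of the estimator. These variables are independent of $u=u^J\in\{0,1\}^k$.

If $X_i$ is outside the support of $b_J$, the law of $Y_i$ does not depend on $u$. Otherwise, put $b=b_J(X_i)$ and $t_i=\sum_dw_d(i)(2u_d-1)$. The law of $Y_i$ is then

$$\frac{1+t_i}2\,\mathcal N(b,\sigma^2)+\frac{1-t_i}2\,\mathcal N(-b,\sigma^2). \tag{20}$$

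For a reading in a group, $t_i$ depends on $u$ only through $A^*u$. This is immediate in the dense network, and it is Proposition 1(a) in the sparse one. Let $Y$ be the vector of all responses, and $Y^0$ that of the side readings. Then $u\to(A^*u,Y^0)\to Y$ is a Markov chain. By (19),

$$I(u;Y)\le I(u;Y^0)+o(k).$$

The density of (20) with respect to the mixture with $t_i=0$ is $1+t_i\tanh(by/\sigma^2)$. Their $\chi^2$ divergence is thus at most $t_i^2b^2(\sigma^2+b^2)/\sigma^4\le2t_i^2b^2/\sigma^2$. For a side reading in either network, $\mathbb Et_i^2=\sum_dw_d(i)^2$. Mutual information is at most the mean Kullback–Leibler divergence to any law which does not depend on $u$. Hence

$$I(u;Y^0)\le\frac{2\eta^2}{\sigma^2N}\operatorname{tr}(W_0^TW_0)\le\frac{2L\eta^2}{\sigma^2}\,k .$$

The law of the data does not depend on $\nu$, and the bits $u_1,\dots,u_k$ are independent. So $\sum_{\nu\le k}I(u_\nu;Y)\le I(u;Y)$. By Pinsker's inequality, $\alpha(A^*,\nu)^2\le2I(u_\nu;Y)$. Averaging over $\nu$, and then over $A^*$, we obtain

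$$\mathbb E\,\alpha(A^*,\nu)^2\le4L\eta^2/\sigma^2+o(1). \tag{21}$$

*Step 4: return to uniform matrices.* Consider the following test of a matrix $A$. Draw $\nu$, perform the experiment twice independently, and return the product of the two values of $\widehat\epsilon\,\epsilon$. The mean output is the average of $\alpha(A,\nu)^2$ over $\nu$.

Generate each label by inverting its distribution function at a uniform variable. All the random inputs of the test are then independent of $A$. Once they are fixed, the test is a Boolean circuit in $A$ of size $n^{O(1)}$, for three reasons.

- The extensions of the $u^{J'}$ are computed by Proposition 1(a).
- The labels of the side readings are fixed. In the sparse network, a label in a group is the sensor at a fixed position of a list. In the dense network, it is found by comparing a fixed real number with fractions of denominator at most $kq$. That number can be replaced by a rational with $O(\ln n)$ digits which gives the same comparisons.
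- Each $Y_i$ is fixed, or is one of two fixed numbers $\xi_i\pm b_{J'}(X_i)$ selected by the bit $u^{J'}_{V_i}$. The digits of both numbers which the estimator reads can be stored in the circuit.

Since $\kappa\ge4/\delta$, we have $\ell^\delta\ge(\ln n)^2$. So, for large $n$, the numbers $k$ and $q$ and any fixed power of $n$ are at most $2^{\ell^\delta}$.

Replace the rows of the uniform matrix $A$ by those of $A^*$, one at a time. Given $\mathsf S$, the other rows are computed by a circuit of polynomial size once their own randomness is fixed. By (LWE), each replacement changes the mean output by at most $2\cdot2^{-\ell^\delta}$. Averaging over the fixed inputs and using (21), we get

$$\mathbb E\,\alpha(A,\nu)^2\le4L\eta^2/\sigma^2+o(1)+2R\,2^{-\ell^\delta}=4L\eta^2/\sigma^2+o(1).$$

Choose $\eta$ such that $16L\eta^2/\sigma^2\le\gamma/2$. By Markov's inequality, $\mathbb P(\alpha(A,\nu)>1/2)\le\gamma$ for large $n$. The theorem follows from (18) and $z_n\le n/N$. □

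**Proof of Theorem 3.** We may write $A_{gd}=\lceil qU_{gd}\rceil$, with $U$ as in Proposition 4, and work on the event of that proposition. Put

$$Z(x)=\max_{g,l}\big|\widehat\mu^{\,j}_{g,l}(x)-\mu_{g,l}[f](x)\big| .$$

The functions $y\mapsto\sin^l(ty)$ have Lipschitz constant at most $Dt\le C$, and $RD\le18k$. By (5) and (9),

$$\mathbb E\|Z\|_2^2\le CRD\big(R2^j/n+2^{-2js_0}\big)\le Ck^2\rho^8 .$$

So the set $\{x:Z(x)>\rho^3\}$ has expected measure at most $Ck^2\rho^2$.

Let $x$ be outside this set. Let $\theta\in\Theta$ be within $\rho^3$ of $(\sin(tf_d(x)))_d$ in each coordinate. By the definition of $\widehat\theta=\widehat\theta(x)$,

$$\max_{g,l}\Big|\sum_dw^g_d(\theta_d^l-\widehat\theta_d^{\,l})\Big|\le2(D+1)\rho^3 .$$

The row $A_g/q$ is $w^g$ multiplied by a number at most $k$. Its entries differ from those of $U_g$ by at most $1/q\le\rho^3$. Hence $|U_g\mathsf M(\theta,\widehat\theta)|\le Ck^3\rho^3$ for every $g$. This is at most $\rho^2$ for large $n$, so Proposition 4 applies.

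The truncated function $t^{-1}\arcsin$ has Lipschitz constant at most $2/t\le Ck$. Therefore $|\widehat f^D(x)-f_\nu(x)|\le Ck^3\rho^{1/D}$. On the exceptional set, the error is at most $2C_*$. It follows that

$$\mathcal R(\widehat f^D)\le Ck^6\rho^{2/D}=Ck^6\,n^{-\min(s,1/2)/(4D)} .$$

Since $\ln k=O(\ln\ln n)$ and $D=O((\ln\ln n)^2)$, the theorem follows. □

**Proof of Theorem 4.** For (ii), apply Proposition 3 to $\zeta/(3k)$, where $\zeta$ is the vector of Proposition 2. This gives

$$\mathcal R(\widehat f)\ge ck^{-2}\min\big(N^{-2s/(2s+1)},v_n^*\big)\ge ck^{-2}\min(v_n,v_n^*).$$

We now prove (i).

*The characteristic function.* By (5) and $s_0>1/2$, we have $\mathbb E\|\check f-f_o\|_2^2\le C/\sqrt{n_o}$. Since $\int\check f$ is a sample mean of responses, we also have $\mathbb E|\int(\check f-f_o)|\le C/\sqrt{n_o}$. For $|\lambda|\le3t$, the conditional mean of $e^{\mathrm i\lambda(Y_i-\check f(X_i))}$ given the first half is

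$$\varphi(\lambda)\int e^{\mathrm i\lambda(f_o-\check f)}=\varphi(\lambda)+O\Big(\Big|\int(\check f-f_o)\Big|+\|\check f-f_o\|_2^2\Big).$$

The conditional variance of the average is $O(1/n_o)$. Projection on a convex set containing $\varphi(\lambda)$ cannot increase the error. So $\varepsilon=\max_{|a|\le3}|\widehat\varphi(at)-\varphi(at)|$ satisfies $\varepsilon\le2$ and $\mathbb E\varepsilon\le C\sqrt{G/n}$.

*The contrast at the true functions.* Replacing $\varphi$ by $\widehat\varphi$ changes $H_l$ by at most $4\varepsilon$. It therefore changes $\widehat\mu^{\,i}_{g,l}$ pointwise by at most $4\varepsilon\widehat p^{\,i}_g$, where $\widehat p^{\,i}_g$ is the histogram at level $i$ of the design points of group $g$. We have

$$\varepsilon\|\widehat p^{\,i}_g\|_2\le\varepsilon+2\|\widehat p^{\,i}_g-1\|_2,\qquad \mathbb E\|\widehat p^{\,i}_g-1\|_2^2\le2^i/n_g .$$

With (9), this shows that the histograms used in (10) satisfy

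$$\mathbb E\|\widehat\mu^{\,i}_{g,l}-P_i\mu_{g,l}[f]\|_2\le C\sqrt{G2^i/n}.$$

Since $s_0>1/2$, summation gives $\mathbb E\Lambda(f)\le CG\sqrt{G2^j/n}$. By the definition of $\widetilde f$,

$$\sum_g\Lambda_g\le\Lambda(f)+\Lambda(\widetilde f)\le2\Lambda(f).$$

*From lists to sensors.* Work on the event of Proposition 1(b). Fix any sensor $\nu\le m$ and any $x$. For each $y$ strictly between $f_\nu(x)$ and $\widetilde f_\nu(x)$, the ternary vector

$$\big(\mathbf 1_{\{f_d(x)>y\}}-\mathbf 1_{\{\widetilde f_d(x)>y\}}\big)_{d\le m}$$

is nonzero. Its sum over some list is therefore a nonzero integer. Integrating in $y$ gives

$$|f_\nu(x)-\widetilde f_\nu(x)|\le\sum_g\mathcal W_g(x).$$

By Proposition 5 and Jensen's inequality,

$$\mathbb E\|\widetilde f_\nu-f_\nu\|_2^2\le CG^2\Big(2^{-2js}+\big(\mathbb E\Lambda(f)\big)^{2/3}\Big)\le CG^3\Big(2^{-2js}+(2^j/n)^{1/3}\Big)\le CG^3v_n^* .$$

Since $G\le Ck^3$, this proves (i). □
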